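# A Minimax Theory of Random Graph Shift from Many Small Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain shift between random graph models is measured by a Wasserstein distance between latent distributions, and existing bounds take the total number of nodes in a dataset as the sample size. However, each graph reveals its latent positions only in its own coordinate frame. This paper determines the true sample complexity for a known radial kernel on the unit ball of $\mathbb R^d$, $d\ge3$. From $m$ weighted graphs with $N$ nodes each, the minimax error for the latent distribution, in Wasserstein distance up to rigid motions, has order

$$(mN)^{-1/d}+\big(N\min\{N,\log(em)\}\big)^{-1/2}.$$

The result holds for all $m$ and $N$, needs no regularity of the distribution, and has no logarithmic gap. Nodes can be pooled across graphs only up to a critical number of graphs. Beyond it, more graphs help logarithmically, until the error stops at order $1/N$. Consequences include a sharp quantitative form of Gromov's reconstruction theorem in Euclidean space, limits on estimating transfer gaps, and the same critical number of graphs, up to logarithms, for Bernoulli edges.

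## 1 Introduction

Random graph models (RGMs) are a standard tool for analyzing graph learning. They explain the convergence, stability and generalization of message-passing neural networks (MPNNs) as the graph size grows (Keriven et al., 2020; Maskey et al., 2022).

Wan, Mu and Kaski (2026) bring this tool to domain adaptation. They model each class in each domain by an RGM, and bound the transfer penalty by a Wasserstein distance between latent distributions. For $m$ graphs of size $N$, their Lemma E.2 uses the sample size $mN$. That lemma concerns the empirical measure of the latent positions, which is not observed. Their experiment therefore estimates positions graph by graph, aligns the results and pools them, on datasets of about 340 graphs with about 14 nodes each.

This regime is typical of graph classification: graphs are many and small. Alignment is then noisy, and the noise does not shrink as graphs are added. This leaves a basic question open: *How accurately does a dataset determine its latent distribution, and when can more graphs make up for smaller ones?*

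**Contributions.** We answer this question up to constants for radial kernels. The error is the sum of a pooling term, governed by $mN$, and an alignment term, governed by an effective graph size $N\min\{N,\log(em)\}$. The main difficulty is the upper bound. An arbitrary distribution can be nearly symmetric at many scales, so it has no canonical frame, and the law of the alignment error is unknown. Our main tool is an isolation argument. It reweights this unknown law until it concentrates near a single placement of the latent distribution, using only weights whose averages can be estimated from $N$ nodes.

**Related Works.** For one large graph, Keriven (2022) proves consistency of entropic transport between groups of nodes. Huang et al. (2026) recover a latent manifold at the Gromov–Wasserstein rate $N^{-1/d}$. For collections of graphs, Sogan and Rebafka (2026) give a consistent graphon estimator, and Dan (2026) finds the number of graphs needed to detect a planted two-block shift.

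Gromov (1999) shows that the laws of the $N$-point distance matrices, for all $N$ together, determine a metric measure space. Mémoli and Needham (2018) study what low-order distance distributions determine. Multi-reference alignment treats a finite-dimensional signal under random group elements and Gaussian noise (Perry et al., 2017; Pumir et al., 2019; Bandeira et al., 2020). Hiding a relative phase between two frequencies, as our lower bound does, is a device from that literature.

The closest rates are those of Tian et al. (2017) and Vinayak et al. (2019). They learn the distribution of the biases of $m$ coins, each tossed $N$ times, at the rates $1/N$ and $(N\log m)^{-1/2}$ in suitable ranges. There the hidden variable is a scalar in a known interval. Here it ranges over the orbit of the unknown distribution itself. To our knowledge, neither the rate below nor its limit as $m\to\infty$ was known.

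## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P$ be the set of probability measures on it. Write $\nu(f)=\int f\,d\nu$. Let $\mathsf G$ be the group of rigid motions $x\mapsto Ux+b$ with $U\in O(d)$, and let $\mathsf G_r$ be the subset with $|b|\le r$. Then $\mathsf G_r^{-1}=\mathsf G_r$ and $\mathsf G_r\mathsf G_s\subset\mathsf G_{r+s}$. The push-forward of $P$ by $g$ is $gP$. Unless stated otherwise, constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d$.

**Definition 2.1 (Random Graph Model).** An RGM consists of a kernel $W$, a latent distribution $P$ and a feature map $\zeta$. A graph of size $N$ has weights $a_{ij}=W(x_i,x_j)$ and features $\zeta(x_i)$, where $x_1,\dots,x_N$ are i.i.d. from $P$. The law of the weight matrix is $\mu_N(P)$.

**Model Assumptions.** We take $W(x,y)=w(|x-y|)$, where $w:[0,2]\to[0,1]$ is known, Lipschitz and strictly decreasing. Gaussian and logistic distance kernels are examples. The distribution $P\in\mathcal P$ is arbitrary. So is the unknown feature map: our estimator ignores features, and our lower bounds use constant ones. We omit features from now on.

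**Problem Formulation.** Since $\mu_N(gP)=\mu_N(P)$, the appropriate latent divergence is

$$\mathcal W(P,Q)=\inf_{g\in\mathsf G}W_1(gP,Q),$$

where $W_1$ is the Wasserstein 1-distance. We study the minimax risk

$$\mathfrak R(m,N)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,\mathcal W(\hat P,P),$$

where $\hat P\in\mathcal P$ is computed, possibly with randomization, from $m$ independent graphs of law $\mu_N(P)$. We also use the Gromov–Wasserstein distance, an infimum over couplings $\gamma$ of $P$ and $Q$:

$$\mathrm{GW}(P,Q)=\inf_\gamma\iint\big||x-x'|-|y-y'|\big|\,d\gamma(x,y)\,d\gamma(x',y')\le2\mathcal W(P,Q).$$

**Problem Setting.** For domain adaptation, fix a class with source and target distributions $P_S$ and $P_T$. A function $\ell$ of weight matrices of some size $N'$ is a *regular loss* if

$$|\ell(A)-\ell(A')|\le N'^{-2}\sum_{i,j}|a_{ij}-a'_{ij}|.$$

Up to scaling, this covers Lipschitz losses of mean-pooled MPNNs that aggregate by $A/N'$ and have bounded Lipschitz messages and Lipschitz updates. The deployment size $N'$ may differ from $N$. Put $\mathcal E_P(\ell)=\mathbb E_{\mu_{N'}(P)}\ell$. The following standard bound (cf. Redko et al., 2017) explains the role of $\mathcal W$.

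**Proposition 2.2.** Every regular loss satisfies $|\mathcal E_{P_T}(\ell)-\mathcal E_{P_S}(\ell)|\le2\,\mathrm{Lip}(w)\,\mathcal W(P_S,P_T)$.

*Proof.* Draw the nodes of the two graphs as i.i.d. pairs from a coupling that attains $\mathrm{GW}(P_S,P_T)$. ∎

## 3 Main Results

Define the *effective graph size*

$$N_{\rm eff}=N\min\{N,\log(em)\}.$$

**Theorem 3.1 (Main Theorem).** Let $d\ge3$, $N\ge2$ and $m\ge1$. Then

$$\mathfrak R(m,N)\asymp\underbrace{(mN)^{-1/d}}_{\text{pooling}}+\underbrace{N_{\rm eff}^{-1/2}}_{\text{alignment}}.\tag{1}$$

The same holds for $d=2$ when $m\ge N^{1/3}$.

For $d\ge3$, the two terms cross at $m_*=N^{d/2-1}(\log N)^{d/2}$. This gives three regimes.

**Implication I (pooling).** For $m\le m_*$, the error has order $(mN)^{-1/d}$. This is the minimax rate even when all latent positions are observed in a common frame. The total number of nodes is the right sample size precisely when $m\lesssim m_*$.

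**Implication II (alignment).** For $m_*\le m\le e^N$, the error has order $(N\log m)^{-1/2}$. Squaring the number of graphs is then worth only about as much as doubling their size.

**Implication III (resolution limit).** For $m\ge e^N$, the error has order $1/N$, and no number of graphs reduces it further. The exponent does not depend on $d$, although a single graph only achieves $N^{-1/d}$.

The last regime gives the sharp finite-$N$ form of Gromov's theorem for Euclidean measures.

**Corollary 3.2 (Reconstruction).** For $d\ge2$ and $N\ge2$,

$$\sup\{\mathcal W(P,Q):P,Q\in\mathcal P,\ \mu_N(P)=\mu_N(Q)\}\asymp1/N.$$

The same holds with $\mathrm{GW}$ in place of $\mathcal W$.

**Corollary 3.3 (Shift and Transfer).** Under the conditions of Theorem 3.1, suppose $m$ graphs of size $N$ are observed from each domain. Constants may also depend on $w$.

1. The shift $\mathcal W(P_S,P_T)$ can be estimated with expected error at most of order (1). So can the gaps $\mathcal E_{P_T}(\ell)-\mathcal E_{P_S}(\ell)$, uniformly over all regular losses and all deployment sizes.
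2. Even if $P_S$ is known, every estimator of the shift has worst-case expected error $\gtrsim N_{\rm eff}^{-1/2}$. The same holds for the gap of a suitable regular loss that uses one round of message passing.

**Corollary 3.4 (Bernoulli Edges).** Let $d\ge3$, and suppose only independent edges with probabilities $a_{ij}$ are observed. Assume $|w(s)-w(t)|\ge c_w|s^2-t^2|$ for some $c_w>0$. Restrict $P$ to have covariance at least $\lambda_0I$, where $0<\lambda_0\le\lambda_*(d)$ for a small constant $\lambda_*(d)$. With constants depending on $d,w,\lambda_0$, the minimax risk satisfies

$$(mN)^{-1/d}+N_{\rm eff}^{-1/2}\lesssim\mathfrak R_{\rm Ber}(m,N)\lesssim(mN)^{-1/d}+N^{-1/2}\log^{3/2}N.$$

These bounds match up to powers of $\log N$ whenever $m$ is polynomial in $N$.

The next three subsections state the ingredients of Theorem 3.1. Their proofs, and the proofs of the results above, are in the appendices.

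### 3.1 Pooling across Frames

For $0<\theta\le1$, define the truncated distance

$$D_\theta(P,Q)=\max\{|P(f)-Q(f)|:\mathrm{Lip}(f)\le1,\ \|f\|_\infty\le\theta\}.$$

It measures the part of $W_1$ that lies at length scales below $\theta$.

An *$\eta$-copy* of a sample $x_1,\dots,x_N$ is a list $y_1,\dots,y_N$ with $N^{-1}\sum_i|y_i-gx_i|\le\eta$ for some $g\in\mathsf G_2$. The motion $g$ is unknown and may depend on the sample. A weighted graph determines all pairwise distances, so it provides a $0$-copy: take any configuration in $\mathbb B$ with those distances.

**Proposition 3.5 (Pooling).** Let $m\ge2$, and let $\epsilon\in[1/N,1]$ satisfy $mN\ge\epsilon^{-\max\{d,13/5\}}$. Suppose we observe $\eta$-copies of $m$ samples from $P^{\otimes N}$, and that the $m$ sample–copy pairs are independent. There is an estimator $\hat Q\in\mathcal P$ such that, with probability at least $1-C/N$, some $g\in\mathsf G_4$ satisfies

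$$D_\theta(\hat Q,gP)\lesssim\epsilon+\theta\sqrt{\frac{\log N}N}+\eta\log N.$$

The price of not knowing the frames is proportional to $\theta$. Fine scales can therefore be pooled, and the remaining work concerns coarse scales.

### 3.2 Isolating One Frame

After a graph is aligned to $\hat Q$, its unused nodes form a sample from a random placement $R=gP$. The law $\pi$ of $R$ is unknown. However, we can estimate its characteristic functional

$$\chi_\pi(f)=\int e^{iR(f)}\,d\pi(R)$$

for $\|f\|_\infty\le c\sqrt{N_{\rm eff}}$. The next result converts this bandwidth into accuracy with only a constant loss.

Let $\Omega=[-7,7]^d$, with supremum norm $\|\cdot\|_\Omega$. Let $V_K$ be the space of real polynomials of degree at most $K^2$ in each variable.

**Proposition 3.6 (Isolation).** There is a constant $C_*$ with the following property. Let $L\ge C_*$ be an integer, $e^{-4L}\le\epsilon\le1$, and $P,P'\in\mathcal P$. Let $S_0\subset\mathsf G_6P\cup\mathsf G_6P'$ be a closed set of $D_{1/L}$-diameter at most $\epsilon$. Let $\pi$ and $\pi'$ be probability measures on $S_0\cap\mathsf G_6P$ and $S_0\cap\mathsf G_6P'$. If

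$$|\chi_\pi(f)-\chi_{\pi'}(f)|\le e^{-L/10}\quad\text{for all }f\in V_L\text{ with }\|f\|_\Omega\le C_*/\epsilon,$$

then $\mathcal W(P,P')\le C_*\epsilon$.

The proof repeatedly splits $\pi+\pi'$ by smooth thresholds. An orbit cannot be split many times, because it is algebraic of bounded dimension. The counting step is a form of the halving argument of Littlestone (1988), and is related to the winnowing lemma of Aaronson and Drucker (2014). Reweighting a distribution until it concentrates is also used by Barak et al. (2017). We run the argument from fine to coarse scales, which makes the costs summable and removes all logarithms.

### 3.3 An Invisible Shift

For an integer $k\ge4$, let $P_\pm$ be the law of $(\tfrac12\cos\vartheta,\tfrac12\sin\vartheta,z)$, where $\vartheta$ has density

$$\frac1{2\pi}\Big(1+\tfrac14\cos\vartheta\pm\tfrac14\cos k\vartheta\Big).$$

Here $z$ is independent of $\vartheta$ and uniform on the sphere of radius $1/2$ in $\mathbb R^{d-2}$. It is omitted if $d=2$.

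**Proposition 3.7.** There is $k_1=k_1(d)\ge4$ such that $\mathrm{GW}(P_+,P_-)\gtrsim1/k$ for $k\ge k_1$. Moreover, $\mu_N(P_+)=\mu_N(P_-)$ if $k>N$, and

$$\mathrm{TV}\big(\mu_N(P_+),\mu_N(P_-)\big)\le4e^{-k^2/(2N)}\quad\text{if }\sqrt N\le k\le N.$$

The two distributions differ only in the phase of a fast oscillation relative to a slow one. A graph locates the slow one to precision $N^{-1/2}$, which blurs this phase.

## 4 Conclusion

This paper determines the exchange rate between the number and the size of graphs for learning a latent distribution, and identifies when the total node count is the right sample size for latent shift.

The results are information-theoretic. The estimator uses exhaustive searches, and its constants are large. We do not settle efficient estimation, unknown kernels, or the Bernoulli rate for very large $m$. For the scalar shift in Corollary 3.3, we prove that the alignment term is necessary, but not the pooling term.

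# Supplementary Material

The cited facts (T1)–(T6) are stated in Appendix F. Every choice made by an estimator is from a compact set defined by closed conditions, so it can be made measurably. If no admissible choice exists, the estimator returns a point mass. A set is *$r$-separated* if its distinct points are at distance at least $r$.

For $r\le6$, fix a net $\mathsf G_r^\circ\subset\mathsf G_r$ of size at most $N^C$ that approximates every element of $\mathsf G_r$ within $N^{-2}$, uniformly on $\mathbb B$.

## A Bounding the Pooling Error

We use the selection rule of Yatracos (1985).

**Lemma A.1 (Selection).** Let $\rho(R,R')=\max_{f\in\mathcal F}|R(f)-R'(f)|$. Given finitely many candidates $R_i$, fix a maximizing function, called a *witness*, for each pair. Put $\Delta(Y,R)=\max|Y(f)-R(f)|$, the maximum being over the witnesses. Let $\hat R$ be a candidate minimizing $\Delta(Y,\cdot)$. Then every probability measure $R$ satisfies

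$$\rho(\hat R,R)\le3\min_i\rho(R_i,R)+2\Delta(Y,R).$$

*Proof.* For each $i$, we have $\rho(\hat R,R_i)\le2\Delta(Y,R_i)\le2\Delta(Y,R)+2\rho(R,R_i)$. Apply the triangle inequality. ∎

**Proof of Proposition 3.5.** Let $\mathcal B_K$ be the class of continuous $f:\mathbb R^d\to[-1,1]$ whose Fourier transform is supported in $K\mathbb B$. Let $\rho_K$ be the associated distance. It is invariant under $\mathsf G$. By (T3), functions in $\mathcal B_K$ are $K$-Lipschitz, so witnesses exist by Arzelà–Ascoli.

*Step 1: entropy.* Let $K\ge1$ and $\delta\le1$. By (T3), the Taylor polynomial of $f\in\mathcal B_K$ of degree $\lceil CK\log(2/\delta)\rceil$ approximates $f$ within $\delta/8$ on $\mathbb B$. Give the polynomials of this degree the supremum norm on $\mathbb B$. Each element of $\mathcal P$ lies in the unit ball of the dual space. A maximal $\delta/4$-separated subset in the dual norm is a $\delta$-net for $\rho_K$. By the volume bound, the logarithm of its size is at most

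$$CK^d\log^{d+1}(2/\delta).\tag{2}$$

*Step 2: one scale.* For each dyadic $K$ with $1\le K\le2/\epsilon$, put

$$\delta=\delta_K=C_0\Big[(K\epsilon)^{5/4}+\sqrt{\log N/N}+K\eta\Big],$$

where $C_0$ is large. Note that $K\eta\le\delta$ and $KN^{-2}\le\delta$. Since $\rho_K\le2$, the bounds below are trivial if $\delta\ge1$. So assume $\delta<1$, which implies $u=K\epsilon<1$.

Let $\mathcal Q$ be the net of Step 1. The assumption on $mN$ gives $mN\delta^2\ge C_0^2K^du^{-1/10}$. Also $\log^{d+1}(2/\delta)\lesssim u^{-1/10}$. By (2), for large $C_0$,

$$\log|\mathcal Q|\le(m-1)N\delta^2/16.\tag{3}$$

We run a tournament, in the manner of Birgé (1983), on the first $m-1$ copies. Let $X_a$ and $Y_a$ be the empirical measures of sample $a$ and of its copy. For $Q,Q'\in\mathcal Q$, let $\mathcal F_{Q,Q'}=\mathcal F_{Q',Q}$ consist of witnesses for all pairs $(gQ,g'Q')$ with $g,g'\in\mathsf G_2^\circ$. Copy $a$ *accepts $Q$ against $Q'$* if some $g\in\mathsf G_2^\circ$ satisfies

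$$|Y_a(f)-gQ(f)|\le4\delta\quad\text{for all }f\in\mathcal F_{Q,Q'}.$$

Call $Q$ a *survivor* if, against every $Q'$, more than half of the copies accept it.

Fix $Q_0\in\mathcal Q$ with $\rho_K(Q_0,P)\le\delta$, and fix $Q'$. Suppose

$$|gX_a(f)-gP(f)|\le\delta\quad\text{for all }g\in\mathsf G_2^\circ,\ f\in\mathcal F_{Q_0,Q'}.\tag{4}$$

Take $g$ to be the net point approximating the motion of copy $a$. Then

$$|Y_a(f)-gQ_0(f)|\le K\eta+KN^{-2}+2\delta\le4\delta,$$

so the copy accepts $Q_0$ against $Q'$.

By Hoeffding's inequality, (4) fails with probability at most $N^Ce^{-N\delta^2/2}\le\frac14e^{-N\delta^2/4}$. By independence, it fails for at least half of the samples with probability at most $e^{-(m-1)N\delta^2/8}$. By (3) and a union bound over $Q'$, the point $Q_0$ is a survivor with probability at least $1-N^{-2}$.

Let $Q_K$ be any survivor. On this event, some copy accepts both $Q_K$ against $Q_0$ and $Q_0$ against $Q_K$. Hence $\rho_K(gQ_K,g'Q_0)\le8\delta$ for some $g,g'\in\mathsf G_2^\circ$. By invariance,

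$$\rho_K(h_KQ_K,P)\le9\delta_K\quad\text{for some }h_K\in\mathsf G_4.\tag{5}$$

*Step 3: a common frame.* The motions $h_K$ may differ between scales. The last copy removes this ambiguity. Let $g_0\in\mathsf G_2^\circ$ approximate its motion. For each $K$, apply Lemma A.1 with $\rho_K$, with $Y=Y_m$, and with candidates $\{gQ_K:g\in\mathsf G_6^\circ\}$. By (5), some candidate is within $10\delta_K$ of $g_0P$.

The witnesses are independent of the last sample. Apply Hoeffding's inequality, with a union bound over the witnesses and over all possible values of $g_0$. As in Step 2, this gives $\Delta(Y_m,g_0P)\le3\delta_K$ with probability at least $1-N^{-2}$. The selected candidate $R_K$ then satisfies $\rho_K(R_K,g_0P)\le36\delta_K$.

With probability at least $1-C/N$, this holds at all $O(\log N)$ scales. Choose $\hat Q\in\mathcal P$ and $\hat g\in\mathsf G_2$ with $\rho_K(R_K,\hat g\hat Q)\le36\delta_K$ for every $K$. The pair $(P,g_0)$ shows that a choice exists. With $g=\hat g^{-1}g_0\in\mathsf G_4$,

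$$\rho_K(\hat Q,gP)\le72\delta_K\quad\text{for every }K.\tag{6}$$

*Step 4: summing the scales.* If $\theta<\epsilon$, use $D_\theta\le2\theta$. Otherwise let $K'$ be the largest dyadic number at most $1/\theta$.

Fix a probability density $\kappa$ with finite first moment and Fourier transform supported in $\mathbb B$. For $f$ admissible in $D_\theta$, put $f_K=f*K^d\kappa(K\cdot)$. Then $f_K$ has spectrum in $K\mathbb B$, and

$$\|f-f_K\|_\infty\le C/K,\qquad\|f_{K'}\|_\infty\le1/K'.$$

Telescoping from $K'$ and using (6),

$$D_\theta(\hat Q,gP)\lesssim\epsilon+\sum_{K'\le K\le2/\epsilon}\frac{\delta_K}K\lesssim\epsilon+\theta\sqrt{\frac{\log N}N}+\eta\log N,$$

where the sum is over dyadic $K$. ∎

## B Bounding the Alignment Error

For a signed measure $\nu$ on $\Omega$, define the seminorm

$$\|\nu\|_K=\max\{\nu(f):f\in V_K,\ \|f\|_\Omega\le1\}.$$

It is nondecreasing in $K$. Functions on $\Omega$ are extended to $\mathbb R^d$ by nearest-point projection, which preserves supremum norms and Lipschitz constants. Markov's inequality in (T3) then gives

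$$\|R-R'\|_L\le CL^4D_{1/L}(R,R').\tag{7}$$

**Lemma B.1 (Packing an Orbit).** Let $K\ge2$, and let $S\subset\mathsf G_6P\cup\mathsf G_6P'$ have $\|\cdot\|_K$-diameter at most $K^5r$. Then every $r$-separated subset of $S$ has fewer than $2^t$ elements, where $t=\lceil C_1\log K\rceil$.

*Proof.* It suffices to bound a finite separated subset of one orbit, say that of $P$, by $K^C$. Let $p=\dim V_K=(K^2+1)^d$. Let $f_1,\dots,f_p$ be an Auerbach basis (T2), so that $\|\nu\|_K\le p\max_i|\nu(f_i)|$.

For each $i$, the values $R(f_i)$ with $R\in S$ lie in an interval of length $K^5r$. Cover it by an arithmetic progression of thresholds $c$ with step $r/(2p)$, avoiding the values taken by the finite subset. There are at most $K^C$ thresholds in total. Any two points of the subset lie on opposite sides of one of them.

Each function

$$(U,b)\mapsto\int f_i(Ux+b)\,dP(x)-c$$

is a polynomial of degree at most $dK^2$ in $d^2+d$ variables. Distinct points give distinct sign patterns of these polynomials. By (T1), there are at most $K^C$ such patterns. ∎

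**Lemma B.2 (Filter).** For $0<r\le1$ and $0<\tau\le1/2$, there is $\phi:\mathbb R\to[0,1]$ with $\phi\le\tau$ on $(-\infty,r]$ and $\phi\ge1/2$ on $[3r,2]$, of the form

$$\phi(u)=\int_{-\beta}^\beta e^{iu\xi}a(\xi)\,d\xi,\qquad\beta\le\frac{C\log(1/\tau)}r,\qquad\|a\|_1\le C\log(2+\beta).$$

*Proof.* Let $s=\lceil\log(1/\tau)\rceil$ and $\mathrm{sinc}\,v=(\sin v)/v$. Let $\kappa$ be the probability density proportional to $\mathrm{sinc}^{2s}(6u/r)$. We have

$$\int_{-1}^1\mathrm{sinc}^{2s}\ge2\cdot2^{-s},\qquad\int_{|v|\ge6}\mathrm{sinc}^{2s}\le2\cdot6^{-s}.$$

So $\kappa$ has mass at most $3^{-s}\le\tau$ outside $(-r,r)$. Take $\phi=\mathbf 1_{[2r,3]}*\kappa$. Its Fourier transform is supported in $|\xi|\le12s/r$ and is bounded by $\min\{3,2/|\xi|\}$. ∎

For a probability measure $\sigma$ and a weight $F\ge0$ with $\sigma(F)>0$, write $\sigma_F=F\sigma/\sigma(F)$.

**Lemma B.3 (One Round).** Let $\sigma$ be the law of a random probability measure on $\Omega$. Let $S$ be a Borel set with no $r$-separated subset of size $2^t$ for $\|\cdot\|_K$. Suppose $0<\delta\le1/2$ and $\gamma:=\sigma(S^c)\le\delta^t/4$. Then there are a weight $F$ and a Borel set $S'\subset S$ with

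$$\sigma(F)\ge\delta^t,\qquad\mathrm{diam}_{\|\cdot\|_K}S'\le10r,\qquad\sigma_F(S'^c)\le\gamma\delta^{-t}+2^{t+1}\delta.$$

The weight is a product of at most $t$ factors $R\mapsto\phi(R(f)-c)$. Here $f\in V_K$, $\|f\|_\Omega\le1$, $|c|\le1$, and $\phi$ is the filter with parameters $r$ and $\tau=\delta^t/4$.

*Proof.* If $r>1$, take $F=1$ and $S'=S$. Otherwise, say that a weight $F$ *splits* if, for some admissible $(f,c)$, both

$$F(R)\,\phi(R(f)-c)\quad\text{and}\quad F(R)\,\phi(c-R(f))$$

have $\sigma$-integral at least $\delta\sigma(F)$. Grow a binary tree from the root $F=1$, giving each weight that splits one such pair of children.

Suppose every node of depth less than $t$ splits. Each of the $2^t$ weights at depth $t$ takes values in $[0,1]$ and has integral at least $\delta^t>\gamma+\tau$. So it exceeds $\tau$ at some $R\in S$. At that point every factor exceeds $\tau$, so every argument of $\phi$ exceeds $r$.

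Take the points $R,R'$ obtained from two different leaves, and the pair $(f,c)$ of their last common ancestor. One of $R(f),R'(f)$ is above $c+r$ and the other is below $c-r$. We have found $2^t$ separated points of $S$, a contradiction.

Hence some weight $F$ of depth less than $t$ does not split, and $\sigma(F)\ge\delta^t$. Take a maximal $r$-separated subset of $S$ as centres. Partition $S$ into fewer than $2^t$ cells, each within distance $r$ of its centre. Call a cell *heavy* if its $\sigma_F$-mass is at least $2\delta$.

Suppose two heavy cells have centres with $\|R_1-R_2\|_K\ge8r$. Choose $f$ with $R_1(f)-R_2(f)\ge8r$, and let $c$ be the midpoint of the two values. Then $R(f)-c\in[3r,2]$ on the first cell, and $c-R(f)\in[3r,2]$ on the second. So $F$ splits, a contradiction.

The union $S'$ of the heavy cells therefore has diameter at most $10r$. The other cells have total $\sigma_F$-mass at most $2^{t+1}\delta$, and $\sigma_F(S^c)\le\gamma\delta^{-t}$. ∎

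**Proof of Proposition 3.6.** Let $\sigma=(\pi+\pi')/2$.

*Step 1: the scales.* Fix a large constant $K_*$ and assume $L\ge K_*$. Put

$$K_0=L,\qquad K_j=\lceil(\log K_{j-1})^{12}\rceil.$$

Stop at the first index $J$ with $K_J<K_*$. For large $K_*$, we have $K_j\le K_{j-1}/2$ for $1\le j\le J$, and so $J\lesssim\log L$. Round $j$ uses the seminorm $\|\cdot\|_{K_{j-1}}$ and the parameters

$$r_j=\epsilon\sqrt{K_j},\qquad t_j=\lceil C_1\log K_{j-1}\rceil,\qquad\delta_j=2^{-t_j-1}/K_{j-1}.$$

For a constant $C_2$ independent of $K_*$,

$$\delta_j^{-t_j}\le\exp(C_2\log^2K_{j-1}).\tag{8}$$

*Step 2: the iteration.* We construct weights $F_1,\dots,F_J$ and sets $S_0\supset S_1\supset\dots\supset S_J$ such that, for $j\ge1$,

$$\mathrm{diam}_{\|\cdot\|_{K_{j-1}}}S_j\le10r_j,\qquad\gamma_j:=\sigma_{F_1\cdots F_j}(S_j^c)\le2/K_{j-1}.\tag{9}$$

Set $\gamma_0=0$. In round $j$, apply Lemma B.3 to $\sigma_{F_1\cdots F_{j-1}}$ and $S_{j-1}$. We check its two hypotheses.

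For $j=1$, the $\|\cdot\|_{K_0}$-diameter of $S_0$ is at most $CL^4\epsilon$ by (7). For $j>1$, the $\|\cdot\|_{K_{j-1}}$-diameter of $S_{j-1}$ is at most $10r_{j-1}$ by (9) and monotonicity. Both are at most $K_{j-1}^5r_j$, so Lemma B.1 gives the packing hypothesis.

For $j>1$, we have $\log K_{j-2}\ge(K_{j-1}-1)^{1/12}$. Hence (8) and (9) give

$$\gamma_{j-1}\delta_j^{-t_j}\le2\exp\big(C_2\log^2K_{j-1}-(K_{j-1}-1)^{1/12}\big)\le1/K_{j-1}\le1/4,$$

because $K_{j-1}\ge K_*$. For $j=1$ the left side is zero. So Lemma B.3 applies, and it yields (9).

*Step 3: both orbits meet $S_J$.* Let $F=F_1\cdots F_J$. By (8),

$$\sigma(F)\ge\prod_j\delta_j^{t_j}\ge\exp(-C\log^3L).$$

Expanding every factor by Lemma B.2 gives

$$F(R)=\int e^{iR(f)}\,d\Theta(f)$$

for a complex measure $\Theta$ on $V_L$. Every $f$ in its support satisfies

$$\|f\|_\Omega\le C\sum_j\frac{t_j\log(4\delta_j^{-t_j})}{r_j}\le\frac C\epsilon\sum_j\frac{\log^3K_{j-1}}{\sqrt{K_j}}\le\frac C\epsilon\sum_jK_j^{-1/4}\le\frac{C_*}\epsilon.$$

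The last sum is bounded because $K_{j-1}\ge2K_j$.

There are $O(\log^2L)$ factors. Each has $\|a\|_1\le CL$, since $r_j\ge\epsilon\ge e^{-4L}$. So $\Theta$ has total variation at most $\exp(C\log^3L)$. For $L\ge C_*$, the hypothesis now gives

$$|\pi(F)-\pi'(F)|\le\exp(C\log^3L-L/10)\le\sigma(F).$$

Thus $\pi(F)$ and $\pi'(F)$ are both at least $\sigma(F)/2$. If $\pi(S_J)=0$ or $\pi'(S_J)=0$, it would follow that $\gamma_J\ge1/4$. This contradicts $\gamma_J\le2/K_*$. Hence $S_J$ contains some $R\in\mathsf GP$ and some $R'\in\mathsf GP'$.

*Step 4: these placements are close.* Let $f$ be 1-Lipschitz with $f(0)=0$. Let $f_K\in V_K$ be its Bernstein polynomial (T3), and write

$$f=(f-f_{K_0})+\sum_{j=1}^J(f_{K_{j-1}}-f_{K_j})+f_{K_J}.$$

Integrate each term against $R-R'$.

- The first term has supremum norm $O(1/L)$ and Lipschitz constant $O(1)$. It contributes at most $CD_{1/L}(R,R')\le C\epsilon$.
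- The $j$th difference lies in $V_{K_{j-1}}$ and has norm at most $C/K_j$. By (9), it contributes at most $Cr_j/K_j=C\epsilon/\sqrt{K_j}$.
- The last term lies in $V_{K_{J-1}}$ and has norm at most $C$. It contributes at most $Cr_J\le C\sqrt{K_*}\,\epsilon$.

Summing gives $W_1(R,R')\le C_*\epsilon$, after enlarging $C_*$. ∎

## C Proof of Theorem 3.1: Upper Bound

The loss is at most $2$, and the right side of (1) is at least $1/N$. We may therefore assume that $N$ exceeds a large constant, and ignore events of probability $O(1/N)$.

First let $d\ge3$ and $m<N^{1/3}$. If $m=1$, use the empirical measure of a $0$-copy and (T5). Otherwise apply Proposition 3.5 with $\eta=0$, $\theta=1$ and

$$\epsilon=(mN)^{-1/d}\ge N^{-4/9}\gtrsim\sqrt{\log N/N}.$$

Since $W_1\le5D_1$ for measures on $5\mathbb B$, this proves the bound.

From now on, let $d\ge2$ and $m\ge N^{1/3}$. For a large constant $\Lambda$, put

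$$L=\lfloor\min\{N,\log m\}\rfloor,\qquad\theta=1/L,\qquad\epsilon=\Lambda\big((mN)^{-1/d}+(NL)^{-1/2}\big).$$

Then $\frac14\log N\le L\le N$ and $e^L\le m$, and $\epsilon$ has the order of (1).

**Step 1: fine scales.** Apply Proposition 3.5 to $\lfloor m/2\rfloor$ graphs. Its sample-size condition is clear for $d\ge3$. For $d=2$, it follows from

$$\epsilon^{-13/5}\le(NL)^{13/10}\le Nm^{9/10}(\log m)^{13/10}\le N\lfloor m/2\rfloor.$$

Also $\theta\sqrt{\log N/N}\le2(NL)^{-1/2}$. We obtain $\hat Q$ with $D_\theta(\hat Q,g_*P)\le C\epsilon$ for some $g_*\in\mathsf G_4$. Condition on such a $\hat Q$.

**Step 2: aligning fresh graphs.** Take $m'=\lceil e^L/2\rceil$ of the remaining graphs. For each, choose a configuration with the observed distances and its first node at the origin. It equals $(V(x_i-x_1))_i$ for some orthogonal matrix $V$, which depends on the sample.

Apply an independent Haar-distributed orthogonal matrix $U'$. The product $U=U'V$ is Haar distributed and independent of the sample. Thus, given the motion $g(x)=U(x-x_1)$ in $\mathsf G_1$, the other $N-1$ points are i.i.d. from $gP$.

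Let $n=\lfloor(N-1)/2\rfloor\ge N/4$, and let $Y$ be the empirical measure of the first $n$ of these points. Apply Lemma A.1 with $D_\theta$ and candidates $\{h\hat Q:h\in\mathsf G_5^\circ\}$. Since $gg_*^{-1}\in\mathsf G_5$, some candidate is within $C\epsilon$ of $gP$. The witnesses are bounded by $\theta$, so for large $\Lambda$,

$$\Pr\big(\Delta(Y,gP)>\epsilon\big)\le N^Ce^{-n\epsilon^2/(2\theta^2)}\le N^Ce^{-\Lambda^2L/8}\le e^{-L}.$$

Let $h$ be the selected motion. Apply $h^{-1}$ to the next $n$ points, and call the results $z_1,\dots,z_n$. Given $R=h^{-1}gP\in\mathsf G_6P$, they are i.i.d. from $R$. The construction is i.i.d. across the $m'$ graphs. For a constant $C_3\ge1$, the law $\pi_0$ of $R$ satisfies

$$\pi_0\big(D_\theta(R,\hat Q)\le C_3\epsilon\big)\ge1-e^{-L}.$$

Let $\pi$ be $\pi_0$ conditioned on this event. Then $|\chi_\pi-\chi_{\pi_0}|\le2e^{-L}$.

**Step 3: the characteristic functional.** Put $\lambda=n/10$ and $B=\sqrt{NL}/45$. Then $B\le\lambda$ and $B^2/(2\lambda)\le L/100$. For $f\in V_L$ with $\|f\|_\Omega\le B$, define

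$$\psi_f=\sum_{k=0}^ne^{-\lambda}\frac{\lambda^k}{k!}\prod_{j=1}^k\Big(1+\frac{if(z_j)}\lambda\Big).$$

This is a truncated form of the classical Poisson estimator (see Beskos et al., 2006). Its conditional mean is $e^{-\lambda}\sum_{k\le n}(\lambda+iR(f))^k/k!$. Hence

$$\big|\mathbb E[\psi_f\mid R]-e^{iR(f)}\big|\le e^{-\lambda}\sum_{k>n}\frac{(\sqrt2\lambda)^k}{k!}\le2^{-n}e^{(2\sqrt2-1)\lambda}\le e^{-n/2}\le e^{-L/8}.$$

Every factor in the product has modulus at most $\sqrt{1+B^2/\lambda^2}$. For $f,f'$ of norm at most $B$, this gives

$$|\psi_f|\le e^{B^2/(2\lambda)}\le e^{L/100},\qquad|\psi_f-\psi_{f'}|\le10e^{L/100}\|f-f'\|_\Omega.\tag{10}$$

Let $\hat\chi(f)$ be the average of $\psi_f$ over the $m'$ graphs. Since $B\le e^{4L}$, the ball of radius $B$ in $V_L$ has an $e^{-L/4}$-net of size at most $\exp(CL^{2d+1})$. At each net point, Hoeffding's inequality gives

$$\Pr\big(|\hat\chi(f)-\mathbb E\psi_f|>e^{-L/4}\big)\le4\exp(-e^{L/3}).$$

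Take a union bound, and extend to the whole ball by (10). With probability at least $1-1/N$,

$$|\hat\chi(f)-\chi_\pi(f)|\le e^{-L/9}\quad\text{for all }f\in V_L\text{ with }\|f\|_\Omega\le B.\tag{11}$$

**Step 4: the estimator.** Output any $\hat P\in\mathcal P$ for which some probability measure $\pi'$ on

$$\{R\in\mathsf G_6\hat P:D_\theta(R,\hat Q)\le C_3\epsilon\}$$

satisfies (11) in place of $\pi$. On the event (11), the true $P$ is admissible, so a choice exists. On the ball of radius $B$,

$$|\chi_\pi-\chi_{\pi'}|\le2e^{-L/9}\le e^{-L/10}.$$

Apply Proposition 3.6 with $2C_3\epsilon$ in place of $\epsilon$. This number lies in $[e^{-4L},1]$ for large $N$, and $C_*/(2C_3\epsilon)\le B$ when $\Lambda\ge45C_*$. We conclude that $\mathcal W(\hat P,P)\lesssim\epsilon$. ∎

## D Proof of Theorem 3.1: Lower Bound

**Proof of Proposition 3.7.**

*Indistinguishability.* Adding a common uniform angle to $\vartheta_1,\dots,\vartheta_N$ leaves the graph unchanged. The coordinates $z$ have the same law in both models. It therefore suffices to compare the laws of the rotated angles. Expand

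$$H(\alpha,\beta)=\prod_{j=1}^N\Big(1+\tfrac14\cos(\vartheta_j-\alpha)+\tfrac14\cos(k\vartheta_j-\beta)\Big)=\sum_{|u|,|v|\le N}H_{u,v}\,e^{i(u\alpha+v\beta)}.$$

Relative to the uniform probability measure on the angles, the two densities are the averages over $\alpha$ of $H(\alpha,k\alpha)$ and $H(\alpha,k\alpha+\pi)$. They equal $\sum_v(\pm1)^vH_{-kv,v}$. Hence

$$\mathrm{TV}\le\sum_{v\text{ odd}}\|H_{-kv,v}\|_{L^1}.$$

Every term vanishes if $k>N$.

Otherwise put $s=k/N\le1$, and give $\alpha$ the imaginary part $\pm s$. The real part of each factor of $H$ is at least $0.36$ and has mean $1$ in $\vartheta_j$. Its imaginary part is at most $0.3s$ in absolute value. Since $|a+ib|\le a+b^2/(2a)$ for $a>0$, each factor has $L^1$ norm at most $1+s^2/8$.

Shifting the contour in the integral that defines $H_{u,v}$ now gives

$$\|H_{u,v}\|_{L^1}\le e^{-|u|s+Ns^2/8}.$$

For $k^2\ge N$, it follows that

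$$\mathrm{TV}\le2e^{k^2/(8N)}\sum_{v\ge1}e^{-vk^2/N}\le4e^{-k^2/(2N)}.$$

*Separation.* For independent copies $z,z'$, let

$$\bar w(t)=\mathbb E\,w\Big(\sqrt{\sin^2(t/2)+|z-z'|^2}\Big),\qquad w_j=\frac1{2\pi}\int_{-\pi}^\pi\bar w(t)\cos jt\,dt.$$

The function $\bar w$ is even, periodic, Lipschitz and strictly decreasing on $[0,\pi]$. So $w_1>0$. Also $w_k=o(1/k)$, by the Riemann–Lebesgue lemma applied to $\bar w'$.

Let $\deg_P(x)=\int w(|x-y|)\,dP(y)$. On the support of $P_\pm$,

$$\deg_{P_\pm}=w_0+\tfrac14w_1\cos\vartheta\pm\tfrac14w_k\cos k\vartheta.$$

With $T_k$ the Chebyshev polynomial, define

$$\varphi\big(w_0+\tfrac14w_1u\big)=k^{-1}(1-u^2)\,T_k(u)\,\mathbf 1_{\{|u|\le1\}}.$$

Since $|(1-u^2)T_k'(u)|\le k$ on $[-1,1]$, we have $\mathrm{Lip}(\varphi)\le8/w_1$. Put $\Phi(P)=\int\varphi(\deg_P)\,dP$. For $k\ge4$,

$$\Phi(P_\pm)=\frac1{2\pi k}\int_{-\pi}^\pi\sin^2\vartheta\,\cos k\vartheta\,\Big(1+\tfrac14\cos\vartheta\pm\tfrac14\cos k\vartheta\Big)d\vartheta+O\Big(\frac{|w_k|}{w_1}\Big)=\pm\frac1{16k}+o\Big(\frac1k\Big).\tag{12}$$

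On the other hand, integrating over a coupling gives

$$|\Phi(P)-\Phi(Q)|\le\mathrm{Lip}(\varphi)\,\mathrm{Lip}(w)\,\mathrm{GW}(P,Q).$$

The distance $\mathrm{GW}$ does not involve $w$. Taking $w(r)=1-r/2$ therefore proves the claim with constants depending only on $d$. ∎

**The alignment term.** Take $k=\lceil k_1\sqrt{N_{\rm eff}}\rceil$. If $k>N$, the two datasets have the same law. Otherwise $N_{\rm eff}=N\log(em)$, and their total variation distance is at most $4m(em)^{-8}<1/2$. Since $\mathcal W(P_+,P_-)\gtrsim1/k$, Le Cam's two-point bound gives $\mathfrak R(m,N)\gtrsim N_{\rm eff}^{-1/2}$.

**The pooling term.** Reveal all $mN$ latent positions. For a large integer $k$, put $s=1/(2dk)$. Split the grid $\{s,2s,\dots,2ks\}^d\subset\mathbb B$ into $M=(2k)^d/2$ pairs of neighbours. For $\omega\in\{0,1\}^M$, let $P_\omega$ be uniform on the $M$ points that $\omega$ selects, one from each pair. By (T6), there are at least $2^{M/8}$ such measures with pairwise $W_1$ distance at least $s/8$.

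For any $Q\in\mathcal P$, at most $k^C$ of these satisfy $\mathcal W(Q,P_\omega)<s/40$. Indeed, for each such $\omega$ some $g\in\mathsf G_3$ has $W_1(gQ,P_\omega)<s/40$. Round $g$ to a net of size $k^C$ and precision $s/40$ on $\mathbb B$. Each net point serves at most one $\omega$, because $s/10<s/8$.

Let $\bar P$ be uniform on the whole grid, so that $P_\omega^{\otimes mN}\le2^{mN}\bar P^{\otimes mN}$. Averaged over the family, any estimator has error below $s/40$ with probability at most $2^{mN}k^C2^{-M/8}$. This is at most $1/2$ for $k=\lceil C'(mN)^{1/d}\rceil$ with $C'$ large. Hence $\mathfrak R(m,N)\gtrsim(mN)^{-1/d}$. ∎

## E Proofs of the Corollaries

**Corollary 3.2.** If $\mu_N(P)=\mu_N(Q)$, every estimator has the same law under $P$ and $Q$. The triangle inequality gives

$$\mathcal W(P,Q)\le2\,\mathfrak R(\lceil e^N\rceil,N)\lesssim1/N.$$

For the lower bound, take $k=\max\{N+1,k_1\}$ in Proposition 3.7. Both bounds hold for both distances, since $\mathrm{GW}\le2\mathcal W$. ∎

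**Corollary 3.3.** For part 1, plug in the estimates of $P_S$ and $P_T$. Then use the triangle inequality and Proposition 2.2.

For part 2, take $P_S=P_+$ and $P_T\in\{P_+,P_-\}$, with $k=\lceil k_1\sqrt{N_{\rm eff}}\rceil$. The two possible shifts differ by $\gtrsim1/k$, while the datasets are within $1/2$ in total variation. Le Cam's bound gives the first claim. For the second, use the regular loss

$$\ell(A)=\frac{w_1}{8N'}\sum_i\varphi\Big(\frac1{N'}\sum_ja_{ij}\Big).$$

As $N'\to\infty$, we have $\mathcal E_P(\ell)\to w_1\Phi(P)/8$. Enlarge $k_1$ depending on $w$. By (12), the two possible gaps differ by $\gtrsim1/k$ for large $N'$, and Le Cam's bound applies again. ∎

**Corollary 3.4.** A Bernoulli graph can be simulated from the weighted graph. Both families in Appendix D have covariance at least $\lambda_*(d)I$ for some $\lambda_*(d)>0$. This proves the lower bound.

For the upper bound, fit each graph by least squares over configurations in a $1/N$-net of $\mathbb B$. There are $e^{O(N\log N)}$ configurations. Let $b$ be the vector of edge indicators. Let $p$, $p^0$ and $\hat p$ be the edge probabilities of the true configuration, its rounding to the net, and the fit. Then $|p^0-p|\le C$, and

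$$|\hat p-p|^2\le|p^0-p|^2+2\langle b-p,\hat p-p^0\rangle.$$

By Hoeffding's inequality and a union bound, the inner product is at most $C\sqrt{N\log N}\,|\hat p-p^0|$ with probability at least $1-e^{-N}$. Hence $|\hat p-p|^2\lesssim N\log N$.

Let $X$ and $\hat X$ be the centred $N\times d$ matrices of true and fitted positions. The assumption on $w$ transfers the last bound to the matrices of squared distances. Double centring then gives

$$\|\hat X\hat X^\top-XX^\top\|_F^2\lesssim N\log N.$$

With probability at least $1-Ce^{-cN}$, we also have $X^\top X\succeq\frac12\lambda_0NI$. By (T4), the fit is then an $\eta$-copy with $\eta=C\sqrt{\log N/N}$.

Keep at most $N^{d-1}$ graphs, which adds at most $1/N$ to the pooling term. All fits are then $\eta$-copies with probability $1-O(1/N)$. For the analysis only, replace each failed fit by its true sample; this preserves independence across graphs. Apply Proposition 3.5 with $\theta=1$ and $\epsilon=(mN)^{-1/d}$, or (T5) if $m=1$. ∎

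## F Third-Party Results

**(T1) Warren (1968).** Any $s\ge q$ real polynomials of degree at most $D$ in $q$ variables realize at most $(4eDs/q)^q$ sign patterns with no zero entry.

**(T2) Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**(T3) Classical approximation inequalities.**

- (Bernstein) If $|f|\le1$ on $\mathbb R^d$ and $f$ has spectrum in $K\mathbb B$, then $|\partial_v^jf|\le K^j$ for every unit vector $v$.
- (Markov) If $f\in V_K$, then $f$ is $CK^4\|f\|_\Omega$-Lipschitz on $\Omega$.
- If $f$ is 1-Lipschitz on $\Omega$, its tensor Bernstein polynomial $f_K\in V_K$ satisfies $\|f-f_K\|_\Omega\le C/K$ and is $\sqrt d$-Lipschitz on $\Omega$.

**(T4) Tu et al. (2016, Lemma 5.4).** For $X,\hat X\in\mathbb R^{N\times d}$ with $X$ of rank $d$,

$$\min_{U\in O(d)}\|\hat X-XU\|_F^2\le\frac{\|\hat X\hat X^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(X^\top X)}.$$

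**(T5) Fournier and Guillin (2015).** For $d\ge3$ and $P\in\mathcal P$, the empirical measure of $N$ i.i.d. points is at expected $W_1$ distance at most $CN^{-1/d}$ from $P$.

**(T6) Varshamov–Gilbert bound.** For $M\ge8$, the cube $\{0,1\}^M$ contains at least $2^{M/8}$ words at pairwise Hamming distance at least $M/8$.
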